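\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}

\title{How Much Correlation Collapses the Core?\\ A Sharp Threshold in Balanced Mallows Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a balanced marriage market with uniformly random preferences, almost every agent has several stable partners. Correlation in preferences is a standard explanation for why this is not seen in practice. We determine how much correlation is needed. Let $n$ men and $n$ women have complete, independent Mallows rankings with a common coefficient $\phi=\phi_n$ tending to $1$ at any rate. We show that, with high probability, the share of agents with more than one stable partner is
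\[
\min\Big\{1,\ \frac{(\log n)^2\log\log n}{12\,n(1-\phi)}\Big\}+o(1).
\]
The core collapses from the top down: with $o(n)$ exceptions, these agents are exactly the lowest ranked ones in the central order. The same formula gives the share of women who can manipulate men-proposing deferred acceptance.
\end{abstract}

\section{Introduction and Literature}

The theory of Gale and Shapley \cite{GS} guarantees that a stable matching exists, but not that it is unique, and much of market design turns on the difference. An agent with a single stable partner does not care which side proposes and cannot gain by misreporting. In a balanced market with uniformly random preferences, almost nobody is in this position \cite{P89,P92}. In the residency match, almost everybody is \cite{RP}.

\medskip
Roth and Peranson \cite{RP} offered two reasons for this \emph{core convergence}: short lists and correlated preferences. The first was made rigorous by Immorlica and Mahdian \cite{IM}, and Ashlagi, Kanoria and Leshno \cite{AKL} added market imbalance as a third. Work on correlation has mostly shown that an agent's stable partners are \emph{similar}, either in rank \cite{HS,GMM} or in utility \cite{Lee,AC}. Our starting point is a result of this kind by Wang \cite{W}. For Mallows preferences with a fixed coefficient $\phi<1$, partners differ in rank by $O(\log n)$, so all stable matchings give asymptotically the same average ranks.

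\medskip
Similar partners need not be the same partner. For fixed $\phi\in(0,1)$, Hoffman, Levy and Mossel \cite{HLM} show that there are exponentially many stable matchings. The closest positive result is due to Gimbert, Mathieu and Mauras \cite{GMM}, who prove core convergence when one side has strongly correlated preferences and the other has uniform ones. In a utility model with correlation on both sides, Agarwal and Cole \cite{AC} observe in simulations that multiple stable partners occur mainly at the bottom of the market. These results leave open whether two-sided Mallows correlation collapses the core, how much of it is needed, and for whom.

\medskip
Our main result answers all three questions for balanced markets in which both sides have the same coefficient $\phi=\phi_n\to1$. Put
\[
n^*=\min\Big\{n,\ \frac{(\log n)^2\log\log n}{12(1-\phi)}\Big\}.
\]
With high probability and with $o(n)$ exceptions, the $n^*$ lowest ranked agents on each side have several stable partners, and everybody else has exactly one (Theorem \ref{main}). So correlation leaves almost everyone with several stable partners until $n(1-\phi)$ reaches $\frac1{12}(\log n)^2\log\log n$. At that point a sharp front enters the market at the top, and it moves down as correlation grows. As corollaries, we identify who can manipulate deferred acceptance, the limit law of the rank gap when $n^*=o(n)$, and the value of proposing on the critical scale. All results are asymptotic, and we do not treat imbalance or unequal coefficients.

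\medskip
The mechanism is the following. Each couple divides a nearly fixed surplus. Where men take the larger share, they tend to marry above their own rank. They cannot all do so, since in a balanced market as many women as men marry upward across any given rank. The market clears only if the men's advantage shrinks toward the top, and we find that it shrinks exponentially. The $12$ in the formula comes from the variance of a uniform distribution. The factor $\log\log n$ counts the $e$-fold reductions needed to bring an advantage of size $\log n$ down to order one.

\medskip
Several tools have precedents. Lemma \ref{local} adapts the longest-couple argument of \cite{HLM}. The logistic law in Lemma \ref{scores} is known to govern Mallows displacements as $\phi\to1$ \cite{BC,JR}. Proposition \ref{regular} is a first moment argument in the tradition of Knuth \cite{K} and Pittel \cite{P89}. It is closest to Ashlagi, Braverman and Zhao \cite{ABZ}, who obtain exponential laws in all stable matchings of logit markets with bounded popularity ratios. At our threshold these ratios exceed every power of $n$.

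\section{Setup and Notation}

There are $n$ men and $n$ women. Each side is indexed by $1,\dots,n$ in the central order, with $1$ the best. Every agent independently ranks the whole opposite side according to the Mallows measure $F_{\phi,n}(\pi)\propto\phi^{\mathrm{inv}(\pi)}$ \cite{M}, and prefers any partner to being single. Stable matchings are then bijections. We write $\mu(i)$ for the wife of man $i$ and $r_i(j)$ for his ranking of woman $j$. An agent has a unique stable partner exactly when the man-optimal and woman-optimal stable matchings, $\mu_M$ and $\mu_W$, give that agent the same partner.

\medskip
Throughout, $\phi=\phi_n<1$ tends to $1$. Let
\[
L=-1/\log\phi\sim\frac1{1-\phi},\qquad N=\min\{n,L\},\qquad \ell=\log N,\qquad \beta=n/L,
\]
so that $\ell\to\infty$. The \emph{position} of index $i$ is $u_i=i/L$, and its \emph{depth} is $\beta-u_i$, the distance from the bottom of the market. ``Above'' means at a smaller position. Lengths and distances refer to positions. For intervals $I,J$, we write $|I|$ for the number of indices in $I$ and $\mu(I,J)$ for the number of couples with the man in $I$ and the woman in $J$. We often use \emph{balance}: among the couples that cross a given position, as many have the man above as have the woman above.

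\medskip
Let $\sigma(t)=e^t/(1+e^t)$ be the logistic distribution function, and note that $\log\sigma$ is $1$-Lipschitz. Let $\cE$ be an exponential variable of mean one. The notation $\tO$ hides powers of $\log\ell$. Implicit constants are absolute unless indicated, $n$ is always large, and ``w.h.p.'' means with probability tending to one.

\section{The Core under Weakly Correlated Preferences}

\subsection{Preliminaries}

We first show that the market can be studied locally. Let $D=2000L\ell$.

\begin{lemma}\label{local}
For each index $z$, with probability $1-O(N^{-10})$, no stable matching has a couple $(i,j)$ with $\min\{i,j\}\le z\le\max\{i,j\}$ and $|i-j|>D$.
\end{lemma}

\begin{proof}
We may assume $N=L$, since otherwise $D>n$. A Mallows permutation satisfies $\Prob(|\pi(q)-q|\ge t)\le2\phi^t$ for $t\ge1$ \cite{BP}. Hence, outside an event of probability $O(L^2e^{-20\ell})$, every agent $p$ ranks every $q$ within $(D+|p-z|+|q-z|)/100$ of $q$.

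Suppose that a stable matching has a couple with index gap $g>D$ and both indices within $2g$ of $z$. Take $g$ maximal, and by symmetry let the man be $i$ and the woman $j=i-g$. By balance, some man $p\le(i+j)/2$ has a wife $q>(i+j)/2$. If $j$ preferred $i$ to $p$, then $100(i-p)\le10g+(i-p)$, contrary to $i-p\ge g/2$. So by stability $p$ prefers $q$ to $j$, which gives
\[
100(q-j)\le6g+2|p-z|+(q-j).
\]
Thus $|p-z|\ge21g$, and so $p\le z-21g$, while $q\ge z-2g$. The couple $(p,q)$ has gap $g'\ge19g$ and both indices within $2g'$ of $z$, contradicting maximality.
\end{proof}

If $n\le2N^{1.01}$, call the whole market a \emph{piece}. Otherwise cut the indices into consecutive pieces of sizes between $N^{1.01}$ and $2N^{1.01}$, up to rounding. The order that a Mallows ranking induces on consecutive items is again Mallows with the same coefficient (see \cite[Section 2]{HLM}). Within a piece we can replace rankings by independent scores.

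\begin{lemma}\label{scores}
For each piece $U$, the preferences can be coupled with independent logistic variables $\xi_{ij},\xi'_{ij}$ $(i,j\in U)$ so that, with $X_{ij}=u_j+\xi_{ij}$ and $Y_{ij}=u_i+\xi'_{ij}$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] All $|\xi_{ij}|,|\xi'_{ij}|$ are at most $3\ell$. Man $i$ prefers $j$ to $j'$ whenever $X_{ij}<X_{ij'}-N^{-0.4}$, and likewise for the women and $Y$.
\item[(ii)] If $U$ is the whole market, then $\sum_i\sigma(X_{i\mu_M(i)}-\beta)\le3\ell$, and likewise for the women in $\mu_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Relabel $U$ so that it starts at $1$, and generate one agent's list in continuous time. Let $R_j(\tau)$ be the number of unlisted items with index less than $j$. Given independent copies $\cE_j$ of $\cE$, list item $j$ at the time $\tau_j$ at which $\int_0^{\tau_j}\phi^{R_j}=\cE_j$. The next item listed is the $k$th best remaining one with probability proportional to $\phi^{k-1}$, so the list is Mallows.

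The process $R_j$ drops by one at rate $\psi(R_j)$, where $\psi(r)=(1-\phi^r)/(1-\phi)$. Its martingale part is a time change of a compensated Poisson process stopped after at most $|U|$ jumps. It therefore stays within $|U|^{1/2}\ell$ of zero with probability $1-O(N^{-10})$. Let $\bar R_j'=-\psi(\bar R_j)$ and $\bar R_j(0)=j$. Since $\psi$ is increasing, the drift always reduces $|R_j-\bar R_j|$, so this difference stays below $1+2|U|^{1/2}\ell\le LN^{-0.49}$. The function $y=\phi^{\bar R_j}$ solves $y'=c_0y(1-y)$ with $c_0=1/(L(1-\phi))=1+O(1/L)$. Integrating, with $\Xi(\tau)=\log(e^{c_0\tau}-1)$,
\begin{equation}\label{hazard}
\int_0^\tau\phi^{R_j}=\big(1+O(N^{-0.49})\big)\log\big(1+e^{\Xi(\tau)-u_j}\big)\qquad\text{for all }\tau.
\end{equation}
W.h.p. this holds for all agents and items. The variables $\xi_j=\log(e^{\cE_j}-1)$ are logistic, and w.h.p. all are bounded by $3\ell$. Then (\ref{hazard}) gives $\Xi(\tau_j)=u_j+\xi_j+O(\ell N^{-0.49})$, which proves (i).

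For (ii), run men-proposing deferred acceptance with one unmatched man's clock running at a time. He proposes to each woman as he lists her. The integrated rate of proposals to woman $j$, up to her first proposal, is exponential with mean one. So w.h.p. it is at most $2\log n$ for every $j$. The algorithm ends when the last woman receives her first proposal, and each man's clock then shows the time at which he listed his wife. Apply (\ref{hazard}) to this last woman, sum over the men, and use $u_j\le\beta$ and $\log(1+e^t)\ge\sigma(t)$.
\end{proof}

Fix a piece $U$ and a stable matching $\mu$. Call an agent of $U$ \emph{inner} if his or her partner is in $U$. For an inner couple $(i,j)$, put $x_i=X_{ij}$ and $y_j=Y_{ij}$, and define the \emph{surpluses}
\[
a_i=u_i-x_i,\qquad b_j=u_j-y_j.
\]
For any inner man $i$ and inner woman $j$, write $d=u_i-u_j$ and
\begin{equation}\label{k}
k_{ij}=\sigma(x_i-u_j)\,\sigma(y_j-u_i)=e^{-a_i-b_j}\,\sigma(a_i-d)\,\sigma(b_j+d).
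\end{equation}
This is the chance that fresh scores for the pair would beat both current partners. Let $E_i=\sum_jk_{ij}$, $E'_j=\sum_ik_{ij}$ and $k(I,J)=\sum_{i\in I,j\in J}k_{ij}$, with all sums over inner agents.

If $\beta\le\ell^4$, call the whole market a \emph{window}. Otherwise cut each piece into windows of length between $\ell^4$ and $2\ell^4$. Let $s=70\log\ell$. A window $V\subset U$ is \emph{regular} for $\mu$ if the conclusions of Lemma \ref{local} (for all $z\in U$) and Lemma \ref{scores} hold, all agents of $V$ are inner, and:
\begin{enumerate}
\item[(a)] $\mu(I,J)=k(I,J)+O(N\ell^{-30})$ for all intervals $I,J\subset U$ of which at least one lies in $V$;
\item[(b)] $\sum_{i\in I}g(E_i)=|I|\,\E g(\cE)+O(N\ell^{-30})$ for all intervals $I\subset V$ and all $1$-Lipschitz $g$ with $g(0)=0$, and likewise for the $E'_j$;
\item[(c)] at most $N\ell^{-30}$ pairs in $V\times V$ have $|\xi_{ij}|+|\xi'_{ij}|>\ell+s$.
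\end{enumerate}

\begin{proposition}\label{regular}
W.h.p., for every stable matching, all but an $o(1)$ fraction of the windows are regular. In particular, if $\beta\le\ell^4$, then w.h.p. the whole market is regular for every stable matching.
\end{proposition}

The idea is that the expected number of stable matchings with given statistics is nearly bounded by a product of Poisson probabilities, which is tiny unless every count is close to its mean.

\begin{proof}
By Markov's inequality it suffices to treat one piece $U$, of size $\nu\ge N$. Since $\Prob(|\xi|+|\xi'|>t)=O((1+t)e^{-t})$ and $|V|=O(N\ell^4)$, each window satisfies (c) w.h.p.

Let $h=N^{-0.1}$ and cut $U$ into blocks of about $hN$ indices. For a block $I$, let $\bar u_I$ be its first position rounded down to $h\mathbb Z$. For $i\in I$ and $j\in J$, put $\bar X_{ij}=\bar u_J+h\lceil\xi_{ij}/h\rceil$ and $\bar Y_{ij}=\bar u_I+h\lceil\xi'_{ij}/h\rceil$. These are within $2h$ of the scores. Bars will denote quantities computed from the rounded data.

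The \emph{type} of an inner couple $(i,j)$ is $c=(I,\bar x_i,J,\bar y_j)$. By Lemma \ref{scores}(i), it belongs to a fixed set of at most $N^{0.43}$ types. Let $n_c$ count the couples of type $c$. For any $c=(I,x,J,y)$ with $x,y\in h\mathbb Z$, let $p_c$ be the probability that a given pair in $I\times J$ has rounded scores $(x,y)$, and put
\[
\lambda_c=p_c\cdot\#\{i\in I:\bar x_i\ge x\}\cdot\#\{j\in J:\bar y_j\ge y\},\qquad\lambda=\sum_c\lambda_c=\sum_{i,j}\bar k_{ij}.
\]
These numbers are determined by the array $(n_c)$.

Fix the inner agents and the array. Let $n_I$ and $n'_J$ count the inner men and women in each block. The matching and the values $\bar x_i,\bar y_j$ can be chosen in $\prod_In_I!\prod_Jn'_J!/\prod_cn_c!$ ways. Moreover
\[
n_I!\le\prod_{i\in I}\#\{i'\in I:\bar x_{i'}\ge\bar x_i\},
\]
and likewise for $n_J'!$. For each choice, the couples have the prescribed scores with probability $\prod_cp_c^{n_c}$. On the event of Lemma \ref{scores}(i), stability also requires that no other pair have $\bar X_{ij}\le\bar x_i-5h$ and $\bar Y_{ij}\le\bar y_j-5h$. This is independent of the couples' scores and has probability at most
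\[
\exp\Big(-e^{-10h}\Big(\lambda-\sum_cn_c\bar k_c\Big)\Big),
\]
where $\bar k_c\le1$ is the value of $\bar k$ on couples of type $c$. Since $\sum_cn_c^2\bar k_c\le\lambda$ and $n_c\le hn_c^2+1/h$, we have $\sum_cn_c\bar k_c\le h\lambda+N^{0.53}$. So the expected number of choices meeting both requirements is at most
\[
e^{11h\lambda+N^{0.53}}\prod_c\frac{e^{-\lambda_c}\lambda_c^{n_c}}{n_c!}\le\exp\big(-\mathcal H+11h\lambda+N^{0.53}\big),\qquad\mathcal H=\sum_c\big(\sqrt{n_c}-\sqrt{\lambda_c}\big)^2.
\]
Here we used $m!\ge(m/e)^m$ and $m\log(m/t)-m+t\ge(\sqrt m-\sqrt t)^2$.

Now $\lambda\le2\mathcal H+2\nu$, and there are at most $(\nu+1)^{N^{0.43}}$ arrays. There is one choice of inner agents if $U$ is the whole market. Otherwise Lemma \ref{local} leaves at most $2^{4D}=\exp(O(\ell\nu N^{-0.01}))$ choices. By a union bound, w.h.p. every stable matching has $\mathcal H\le\nu N^{-0.008}$, and hence $\sum_c|n_c-\lambda_c|=O(\nu N^{-0.004})$ by Cauchy--Schwarz. Consequently, all but an $o(1)$ fraction of the windows $V$ contain only inner agents and satisfy
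\begin{equation}\label{l1}
\sum_{c:\ I\text{ or }J\text{ meets }V}|n_c-\lambda_c|\le N^{0.998}.
\end{equation}

Summing over $x$ and $y$ in (\ref{l1}) gives (a) for the rounded data and for unions of blocks. For (b) we use Stein's equation for the exponential law \cite{CFR}. The function $G(t)=\E g(\cE)-\E g(t+\cE)$ satisfies $G(0)=0$, $|G'|\le1$ and $G'-G=g-\E g(\cE)$, so $G'$ is $2$-Lipschitz. For a block $I$, let $\Lambda(x)=\sum_j\sigma(x-\bar u_j)\sigma(\bar y_j-\bar u_I)$. Then $\bar E_i=\Lambda(\bar x_i)$ and
\[
\sum_{J,y}\lambda_{(I,x,J,y)}=\#\{i\in I:\bar x_i\ge x\}\,\big(\Lambda(x)-\Lambda(x-h)\big).
\]
Weight the type $(I,x,J,y)$ by the slope of $G$ between $\Lambda(x-h)$ and $\Lambda(x)$, which lies in $[-1,1]$. The weighted sum of the $\lambda_c$ telescopes to $\sum_iG(\bar E_i)$. The weighted sum of the $n_c$ is $\sum_i(G'(\bar E_i)+O(h\bar E_i))$. So (\ref{l1}) gives (b) for the rounded data and for unions of blocks.

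Finally, $\bar k_{ij}=(1+O(h))k_{ij}$, the pairs meeting $V$ carry $k$-mass $O(N\ell^4)$, and a single block meeting $V$ carries mass $O(N^{0.998})$. So the rounding and the restriction to unions of blocks can be removed.
\end{proof}

\subsection{The Division of Surplus}

This subsection is deterministic. Fix a stable matching $\mu$ and a regular window $V$. Its agents are within distance $2000\ell$ of their partners, and their surpluses are $O(\ell)$.

Sort the men of $V$ into classes by $(\lfloor u_i\rfloor,\lfloor x_i\rfloor)$, and the women likewise. There are $O(\ell^5)$ classes. A couple within $V$, and each of its members, is \emph{good} if $|\xi_{ij}|+|\xi'_{ij}|\le\ell+s$ and both members lie in classes of size at least $N\ell^{-30}$. The other couples within $V$ are \emph{bad}. There are $O(N\ell^{-25})$ of them. By (b) with $g(t)=(t-\ell)_+$, their values $E_i$ and $E'_j$ sum to $O(N\ell^{-24})$. So, for agents whose partners are in $V$, we may restrict the sums in (a) and (b) to good agents, with error $O(N\ell^{-24})$.

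Let $i$ be a good man and $j$ a good woman. On the product of their classes, $k$ varies by a factor of at most $e^4$. Since $k(V,V)=O(N\ell^4)$, we get $k_{ij}=O(\ell^{64}/N)$, and so
\begin{equation}\label{cross}
(a_i-d)_++(b_j+d)_+\ge\ell-s.
\end{equation}
If they are married, then also $|a_i-d|+|b_j+d|\le\ell+s$. Hence good couples satisfy
\begin{equation}\label{couple}
|a_i+b_j-\ell|\le3s,\qquad-b_j-2s\le d\le a_i+2s.
\end{equation}
Thus a couple divides a surplus of about $\ell$. Define the \emph{level} of a man as $a_i$ and that of a woman as $\ell-b_j$. Both measure the husband's share. The \emph{truncated level} is the point of $[0.005\ell,0.995\ell]$ nearest to the level. The next lemma turns balance into a smoothness estimate, and will be used twice.

\begin{lemma}\label{smooth}
Cut a subinterval of $V$ into consecutive intervals $I_t$ of length between $0.001\ell$ and $0.002\ell$, and let $t(i)$ label the interval containing $i$. Let $A_t=O(\ell)$ and $S\ge1$ satisfy
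\[
\frac1{|I_t|}\sum_{i\in I_t}A_{t(\mu(i))}\ge\max_{|t'-t|\le1}A_{t'}-S
\]
whenever all men of $I_t$ have their wives in the subinterval. Then $|A_{t+1}-A_t|=O(S)$ for all $t$ at least $(\log\ell)^2$ labels from either end. If the intervals cover the whole market, this holds for all $t$.
\end{lemma}

\begin{proof}
Let $G_t=\max_{|t'-t|\le1}A_{t'}-A_t\ge0$, so that $|A_{t+1}-A_t|\le G_t+G_{t+1}$. Fix an admissible label $t_0$ and a small constant $\gamma>0$, and let $\chi_t=e^{-\gamma|t-t_0|}$. Consider
\[
\Sigma=\sum_i\chi_{t(i)}\big(A_{t(\mu(i))}-A_{t(i)}\big),
\]
summed over the couples inside the subinterval. Couples leaving it affect only $O(1)$ labels at each end. They change the two bounds below by $O(\ell^2Le^{-\gamma(\log\ell)^2})=o(\ell L)$, and there are none if the intervals cover the market.

By hypothesis, $\Sigma\ge\sum_t\chi_t|I_t|(G_t-S)$. On the other hand, telescope each term of $\Sigma$. The coefficient of $A_{p+1}-A_p$ is a signed sum of the weights of the $O(\ell L)$ couples crossing the boundary between $I_p$ and $I_{p+1}$. Each weight is $(1+O(\gamma))\chi_p$, and the signs cancel by balance. Hence $\Sigma\le O(\gamma\ell L)\sum_t\chi_tG_t$. Since $|I_t|\asymp\ell L$, a small enough $\gamma$ gives $\sum_t\chi_tG_t=O(S)$.
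\end{proof}

Let $V^\circ=V$ if $V$ is the whole market. Otherwise let $V^\circ$ be $V$ with length $\ell^{4/3}$ removed at each end.

\begin{lemma}\label{lip}
The truncated levels of two good agents of $V^\circ$ at distance $r$ differ by $O((1+r/\ell)\log\ell)$.
\end{lemma}

\begin{proof}
Cut $V$ as in Lemma \ref{smooth}, using one interval if $V$ is too short. Let $A_t$ be the largest truncated level of a good woman in $I_t$. If $|d|\le0.004\ell$, then (\ref{cross}) forces $a_i\ge\ell-b_j-s$, or $a_i\ge0.995\ell$, or $b_j\ge0.995\ell$. In each case the man's truncated level is at least the woman's minus $s$. So every good man of $I_t$ has truncated level at least $\max_{|t'-t|\le1}A_{t'}-s$, and by (\ref{couple}) his wife's is at most $3s$ lower. Bad couples are too few to matter, so Lemma \ref{smooth} applies with $S=5s$. Finally, both truncated levels of a good couple $(i,j)$ lie between $A_{t(i)}-4s$ and $A_{t(j)}+3s$, and $|t(i)-t(j)|=O(1)$.
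\end{proof}

Next we show that one side cannot take nearly everything over a long stretch. For an interval $I_t$, let $\alpha_t=\sum e^{-a_i}$ over its good men and $\alpha'_t=\sum e^{-b_j}$ over its good women.

\begin{lemma}\label{extreme}
A subinterval of $V^\circ$ in which all good agents have level at least $0.99\ell$ has length $O(\ell^2)$. The same is true if all have level at most $0.01\ell$.
\end{lemma}

\begin{proof}
By symmetry, consider the first case. Discard length $5000\ell$ at each end, so that all couples below lie in the original interval. By (\ref{couple}), good couples have $d\ge-0.011\ell$. So at most $0.02\ell L$ couples cross any position with the man above. By balance, the same bound holds in the other direction.

Every good woman $j$ has $b_j\ge-0.05\ell$. Otherwise (\ref{cross}) gives $a_i\ge\ell+d-s$ for all good men with $0\le d\le0.05\ell$. By (\ref{couple}) their wives have positions at most $u_j+6s$, so more than $0.04\ell L$ couples cross that position in one direction, which is impossible.

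Now cut the stretch into intervals $I_t$ of length $0.2\ell$, and let $B=0.2\ell L$. The crossing bound gives $\mu(I_t,I_t)\ge0.8B-1$ and $\mu(I_{t+2},I_t)\le0.1B$. By (\ref{k}), $k_{ij}\le e^{-a_i-b_j}$ always. For good $i\in I_{t+2}$ and $j\in I_t$ the two sides are asymptotically equal, because $a_i-d\ge0.39\ell$ and $b_j+d\ge0.15\ell$. So (a) yields $\alpha_t\alpha'_t\ge0.79B$ and $\alpha_{t+2}\alpha'_t\le0.11B$. Thus $\alpha_{t+2}\le\alpha_t/7$. As $|\log\alpha_t|=O(\ell)$, there are $O(\ell)$ intervals.
\end{proof}

To find the exact rate at which an advantage decays, we need an energy estimate of Caccioppoli type.

\begin{lemma}\label{energy}
Let $K_0\le C$ be a probability density on $[-2,2]$ with $K_0\ge1/C$ on $[-1/C,1/C]$. Let $T\ge20$, and let $f,g$ be measurable functions on $[-T,T]$ with $|f(u)-g(v)|\le C$ for $|u-v|\le2$. Put $\mathcal J(u,v)=K_0(u-v)(e^{f(u)-g(v)}-1)$. Suppose that for all $|p|\le T-2$ the three quantities
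\[
\int\mathcal J(p,v)\,dv,\qquad\int\mathcal J(u,p)\,du,\qquad\iint_{v<p<u}\mathcal J-\iint_{u<p<v}\mathcal J
\]
are at most $\varepsilon\le1/2$ in absolute value. Then all values of $f$ and $g$ on $[-2,2]$ lie in one interval of length $O(\varepsilon+\sqrt Te^{-\gamma T/2})$, where $\gamma>0$ and the implicit constant depend only on $C$.
\end{lemma}

\begin{proof}
Let $\Omega(p)=O(1)$ be the diameter of the set of values of $f$ and $g$ on $[p-4,p+4]$, and let $Q(u)=\int K_0(u-v)(f(u)-g(v))^2dv$. On an interval of length $1/C$, the squared $L^2$ distances of $f$ and $g$ from a common constant are $O(\int Q)$. Chaining overlapping intervals gives the same on $[p-6,p+6]$. The first two hypotheses say that
\[
e^{f(u)}\int K_0(u-v)e^{-g(v)}dv=1+O(\varepsilon),\qquad e^{-g(v)}\int K_0(u-v)e^{f(u)}du=1+O(\varepsilon).
\]
As $K_0$ is bounded, they turn the $L^2$ bound into a uniform one:
\begin{equation}\label{poincare}
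\Omega(p)^2=O\Big(\varepsilon^2+\int_{p-6}^{p+6}Q\Big),\qquad|p|\le T-10.
\end{equation}

For $0<\gamma<1$, let $\chi(p)=(e^{-\gamma|p|}-e^{-\gamma(T-12)})_+$, let $\bar f(p)=\int_p^{p+1}f$, and put
\[
B(u,v)=\chi(u)\big(f(u)-\bar f(u)\big)-\chi(v)\big(g(v)-\bar f(v)\big)+\int_v^u\chi\bar f'.
\]
Each of $|f-\bar f|$, $|g-\bar f|$, $|\bar f'|$ is at most $\Omega$. Applying the three hypotheses to the three terms gives $\iint\mathcal JB=O(\varepsilon\int\chi\Omega)$. For $|u-v|\le2$, replacing $\chi$ by $\chi(u)$ throughout gives
\[
B(u,v)=\chi(u)(f(u)-g(v))+O\big(\gamma e^{-\gamma|u|}\Omega(u)\big),
\]
and $B=0$ unless $|u|\le T-10$. Also $\mathcal J\cdot(f-g)\asymp K_0\cdot(f-g)^2$ and $|\mathcal J|=O(K_0\Omega(u))$. So, with $\mathcal X=\int_{|p|\le T-10}e^{-\gamma|p|}\Omega^2$,
\[
\int\chi Q=O\Big(\gamma\mathcal X+\varepsilon\int\chi\Omega\Big)=O(\gamma\mathcal X+\varepsilon^2/\gamma^2).
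\]
Together with (\ref{poincare}), this gives $\mathcal X=O(\gamma\mathcal X+\varepsilon^2/\gamma^2+Te^{-\gamma T})$, with a constant independent of $\gamma$. Fixing a small $\gamma$ yields $\mathcal X=O(\varepsilon^2+Te^{-\gamma T})$. The diameter in the statement is at most $\Omega(p)$ for every $|p|\le2$, so the lemma follows.
\end{proof}

Call $z\in V$ \emph{interior} if it is at least $\ell^{3/2}$ from both ends of $V$. If such points exist, then $N=L$. Call an interior $z$ \emph{moderate} if some good agent within distance $\ell$ of it has level in $[0.008\ell,0.992\ell]$. Identify index $i$ with the segment $(u_{i-1},u_i]$, and cut the market into \emph{cells} of length between $1/\ell$ and $2/\ell$. For $u$ in a cell $I\subset V^\circ$, define
\[
e^{-a(u)}=\frac1{|I|}\sum_{\text{good }i\in I}e^{-a_i},\qquad e^{-b(u)}=\frac1{|I|}\sum_{\text{good }j\in I}e^{-b_j},\qquad\Delta(u)=a(u)-b(u).
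\]
Thus $\Delta$ is the men's local advantage. Let $a^*=\frac12\log(L\ell)$.

\begin{proposition}\label{law}
The following hold uniformly over moderate points $z$.
\begin{enumerate}
\item[(i)] Every good agent within distance $2\ell$ of $z$ has level $(\ell+\Delta(z))/2+O(\log\ell)$.
\item[(ii)] There is $\rho$ with $12-o(1)\le\rho\le12+o(1)+O(\Delta(z)^2/\ell^2)$ such that, for $0\le r\le1$,
\[
\Delta(z-r\ell)=\Big(1-\frac{\rho r}\ell\Big)\Delta(z)+\tO\Big(\frac{1+|\Delta(z)|}{\ell^2}\Big).
\]
\item[(iii)] If $\Delta(z)=o(1)$, then in the cell of $z$ the empirical laws of $a_i-a^*$ and of $b_j-a^*$ tend to the law of $-\log\cE$. The empirical law of $(u_i-u_{\mu(i)})/\ell$ tends to the uniform law on $[-\frac12,\frac12]$.
\end{enumerate}
\end{proposition}

The idea is that, by (\ref{k}), couples fill the band $-b<u-v<a$ with density proportional to $e^{-a(u)-b(v)}$. The band has width $\ell$ and center $\Delta/2$, but balance forces the mean gap to be zero. The density must therefore be tilted, and the tilt is the slope of $a$ and of $-b$.

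\begin{proof}
By Lemma \ref{lip}, the levels of good agents within $\ell(\log\ell)^4$ of $z$ lie in $[0.007\ell,0.993\ell]$. They vary by $\tO(1)$ in total, and by $O(\log\ell)$ over distances $O(\ell)$. This gives (i). The estimates of Steps 1 and 2 hold within $\ell(\log\ell)^3$ of $z$.

\medskip
\emph{Step 1: bounded oscillation.} Take intervals $I_t$ of length about $0.001\ell$, and let $P_{tt'}=\mu(I_t,I_{t'})/|I_t|$. For good agents in equal or adjacent intervals, $k_{ij}\sim e^{-a_i-b_j}$. So (a) gives $\alpha_t\alpha'_{t''}\le2|I_t|$ for $|t''-t|\le1$. It also gives $\alpha_t\alpha'_{t'}\ge P_{tt'}|I_t|/2$ whenever $P_{tt'}\ge\ell^{-2}$. For such $t'$, the numbers $A_t=\log\alpha'_t=O(\ell)$ satisfy
\[
A_{t'}\ge\max_{|t''-t|\le1}A_{t''}+\log(P_{tt'}/4).
\]
Only $O(1)$ entries $P_{tt'}$ in each row are nonzero. Averaging with these weights verifies the hypothesis of Lemma \ref{smooth} with $S=O(1)$, so $\alpha'_{t+1}\asymp\alpha'_t$. Some entry in each row is bounded below, so $\alpha_t\alpha'_t\asymp\ell L$, and then $\alpha_{t+1}\asymp\alpha_t$ as well.

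For a good man $i$ in a cell $I$ meeting $I_t$, let
\[
S_i=\sum_je^{-b_j}\sigma(u_j-x_i)\sigma(u_i-y_j),
\]
summed over the good women within $2001\ell$ of $I$. By the above, $S_i\asymp\alpha'_t$. The nonnegative differences $E_i-e^{-a_i}S_i$ come from bad or distant women. By (a) and the bound for bad agents, they sum over $I$ to $O(|I|\ell^{-23})$. By (b), the $E_i$ have mean $1+O(\ell^{-23})$. Hence $e^{-a(u)}\asymp1/\alpha'_t$, and likewise $e^{-b(u)}\asymp1/\alpha_t$. Therefore
\begin{equation}\label{harnack}
Le^{-a(u)-b(v)}\asymp1/\ell\qquad\text{for }|u-v|=O(\ell).
\end{equation}

\emph{Step 2: the density of couples.} By Step 1, each cell contributes $O(\alpha'_t/\ell^2)$ to the sum of the weights $e^{-b_j}$ in $S_i$. Among the good men of $I$, $x_i$ varies by $O(\log\ell)$ and $u_i$ by $O(1/\ell)$. Since $\int|\sigma(v-x)-\sigma(v-x')|\,dv=|x-x'|$, the $S_i$ agree up to a factor $1+\tO(1/\ell)$. Summing $e^{-a_i}S_i$ over the cell shows that their common value is $e^{a(u)}$, up to the same factor. With $\zeta_i=e^{a(u)-a_i}$, we get
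\begin{equation}\label{explaw}
\sum_{\text{good }i\in I}|\zeta_i-E_i|=\tO(|I|/\ell).
\end{equation}
Define
\[
H_I(t)=\frac1{|I|}\sum_{\text{good }i\in I}\frac{\zeta_i}{1+\zeta_ie^t},\qquad H(t)=\E\frac{\cE}{1+\cE e^t}.
\]
Both decrease from exactly $1$ to $0$, and $|H'(t)|=O(e^{-|t|})$. By (b), (\ref{explaw}) and $\zeta_i\le\ell^{O(1)}$,
\begin{equation}\label{edge}
|H_I(t)-H(t)|\le\min\big\{\tO(1/\ell),\ \ell^{O(1)}e^{-|t|}\big\}.
\end{equation}
The same holds for the corresponding function $\widehat H_J$ of the women in a cell $J$.

For $u,v$ in cells $I,J$, put $K(u,v)=L\mu(I,J)/(|I||J|)$. All row and column integrals of $K$ equal $1$, so its net flow across any position is zero. Near $z$, only gaps $d=u-v$ with $|d|\le2001\ell$ occur. By (\ref{k}), the sum of $k_{ij}$ over the good pairs in $I\times J$ equals
\[
|I||J|\,e^{-a(u)-b(v)}\,H_I\big(d-a(u)+O(1/\ell)\big)\,\widehat H_J\big({-d}-b(v)+O(1/\ell)\big).
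\]
Now use (a), (\ref{harnack}) and (\ref{edge}), recalling that $a$ and $b$ vary by $\tO(1)$. For $|d|\le2001\ell$ we obtain
\begin{equation}\label{kernel}
K(u,v)=Le^{-a(u)-b(v)}H(d-a(u))\,H(-d-b(v))+\mathrm{err}(u,v),
\end{equation}
where the row and column integrals of $|\mathrm{err}|$ are $\tO(\ell^{-2})$.

\medskip
\emph{Step 3: the tilt.} Let $T=(\log\ell)^2$, fix $z'$ within $2T\ell$ of $z$, and write $\Delta=\Delta(z')$. The function
\[
\kappa(d)=H(d-a(z'))\,H(-d-b(z'))\,\mathbf 1\{|d-\Delta/2|\le\ell\}
\]
is symmetric about $\Delta/2$. Under the density proportional to $\kappa$, the law of $(d-\Delta/2)/\ell$ tends to the uniform law on $[-\frac12,\frac12]$. Its log-Laplace transform $\Phi_n$ is even, and tends with all derivatives, locally uniformly, to $\Phi(\theta)=\log\frac{\sinh(\theta/2)}{\theta/2}$.

Choose $\theta$ and $Z$ so that $K_0(d)=e^{-\theta d/\ell}\kappa(d)/Z$ is a probability density of mean zero. This means that $\Phi_n'(\theta)=\Delta/(2\ell)$. Since $|\Delta|/(2\ell)\le0.494$, we have $\theta=O(1)$ and $Z\asymp\ell$. Moreover
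\[
\frac{\Phi'(\theta)}\theta=\sum_{m\ge1}\frac2{\theta^2+4\pi^2m^2}
\]
is positive and lies between $\frac1{12}-O(\theta^2)$ and $\frac1{12}$. Hence $\theta=O(|\Delta|/\ell)$, and
\begin{equation}\label{tilt}
2\theta=\rho\Delta/\ell\quad\text{with}\quad12-o(1)\le\rho\le12+o(1)+O(\Delta^2/\ell^2).
\end{equation}

Let $f(u)=\log(LZ)-a(u)+\theta u/\ell$ and $g(v)=b(v)+\theta v/\ell$. Let $\omega$ bound the oscillations of $a$ and $b$ within $2T\ell$ of $z'$. Replacing $a(u),b(v)$ by $a(z'),b(z')$ inside $H$ turns (\ref{kernel}) into
\[
K(u,v)=K_0(u-v)e^{f(u)-g(v)}+\mathrm{err}'(u,v).
\]
By (\ref{harnack}) and $\int(H(t-\omega)-H(t+\omega))\,dt=2\omega$, the row and column integrals of $|\mathrm{err}'|$ are at most $\varepsilon=\tO(\ell^{-2})+O(\omega/\ell)$. Both $K$ and $K_0(u-v)$ have unit marginals and zero net flow, and $f(u)-g(v)=O(1)$ for $|u-v|\le2\ell$ by (\ref{harnack}). After lengths are divided by $\ell$, Lemma \ref{energy} applies, and its exponential term is negligible. So $f$ and $g$ are within $O(\varepsilon)$ of one constant on $[z'-2\ell,z'+2\ell]$. That is, for $|r|\le2$,
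\begin{equation}\label{slope}
\begin{gathered}
a(z'+r\ell)=a(z')+\theta r+O(\varepsilon),\qquad b(z'+r\ell)=b(z')-\theta r+O(\varepsilon),\\
a(z')+b(z')=\log(LZ)+O(\varepsilon).
\end{gathered}
\end{equation}

We use this twice. First take $\omega=\tO(1)$, so that $\varepsilon=\tO(1/\ell)$, and let $z'$ vary. Since $\Delta(z')=\Delta(z)+\tO(1)$, (\ref{tilt}) and (\ref{slope}) show that $a$ and $b$ oscillate by only $\tO((1+|\Delta(z)|)/\ell)$ within $2T\ell$ of $z$. Now take $z'=z$ with this improved $\omega$, so that $\varepsilon=\tO((1+|\Delta(z)|)/\ell^2)$. Then (\ref{tilt}) and (\ref{slope}) give (ii).

If $\Delta(z)=o(1)$, then $\theta=o(1)$ and $Z\sim\ell$. So $a(z)$ and $b(z)$ both equal $a^*+o(1)$, and $K(z,\cdot)$ is within $o(1)$ of $K_0(z-\cdot)$ in $L^1$. Together with (\ref{explaw}) and (b), this gives (iii).
\end{proof}

\subsection{Core Convergence}

We can now locate the agents who have more than one stable partner.

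\begin{theorem}\label{main}
Let $n$ men and $n$ women have independent preferences distributed as $F_{\phi,n}$, where $\phi=\phi_n<1$ tends to $1$, and let
\[
n^*=\min\Big\{n,\ \frac{(\log n)^2\log\log n}{12(1-\phi)}\Big\}.
\]
W.h.p., on each side of the market, the set of agents with more than one stable partner differs from $\{i:i>n-n^*\}$ by $o(n)$ agents. In particular, their share is $n^*/n+o(1)$. This share tends to zero in probability if and only if $n(1-\phi)/((\log n)^2\log\log n)\to\infty$.
\end{theorem}

\begin{proof}
By symmetry it suffices to treat the men. Put $\beta^*=\frac1{12}\ell^2\log\ell$ and fix $\eta\in(0,1)$.

\medskip
\emph{Step 1: every advantage decays.} Let $V$ be regular for a stable matching. By Lemmas \ref{lip} and \ref{extreme}, every interior stretch of length $C_0\ell^2$, for a suitable constant $C_0$, contains a good agent with level in $[0.01\ell,0.99\ell]$. That agent's position is moderate and has $|\Delta|\le0.981\ell$. Start from such a point near the bottom of $V$ and move up in steps of length $\ell$. By Proposition \ref{law}(ii), each step multiplies $|\Delta|$ by at most $1-(12-o(1))/\ell$ and adds $\tO(\ell^{-2})$. By part (i), the points remain moderate as long as they are interior. So every interior $z$ at distance $r\ge2C_0\ell^2$ from the bottom of $V$ is moderate and satisfies
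\begin{equation}\label{decay}
|\Delta(z)|\le O(\ell)\,e^{-(12-o(1))r/\ell^2}+\tO(1/\ell).
\end{equation}
In particular, $\Delta(z)=o(1)$ when $r\ge(1+\eta)\beta^*$.

\medskip
\emph{Step 2: uniqueness above the front.} Consider the interior men at distance at least $(1+\eta)\beta^*$ from the bottom of a window that is regular for both $\mu_M$ and $\mu_W$. We show that w.h.p. all but $o(n)$ of them have a unique stable partner.

By Proposition \ref{law}(iii), the empirical law of $a_i-a^*$ over these men has the same limit in both matchings. By Lemma \ref{scores}(i), $a_i(\mu_M)\ge a_i(\mu_W)-N^{-0.4}$. Comparing the two means of $\sigma(a_i-a^*)$ shows that $a_i(\mu_M)-a_i(\mu_W)=o(1)$ for all but $o(n)$ of these men. Part (iii) also applies to all but $o(n)$ of their wives, who are within distance $2000\ell$.

Fix $C>1>\delta>0$. After discarding $O(e^{-C}n)+o(n)$ men, every remaining man $i$ with $\mu_M(i)\ne\mu_W(i)$ has two distinct women $j_1,j_2$ in his piece with
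\begin{equation}\label{tie}
|X_{ij_1}-X_{ij_2}|\le\delta,\qquad|X_{ij}-u_i+a^*|\le C\ \text{ and }\ Y_{ij}\le u_j-a^*+C\quad(j=j_1,j_2).
\end{equation}
This event involves only the independent scores. Consider the points $X_{ij}$ of the women who satisfy the condition on $Y_{ij}$. At any $x$ within $C$ of $u_i-a^*$, their intensity is
\[
\sum_j\sigma'(x-u_j)\,\sigma(u_j-u_i-a^*+C)=O_C\Big(L\int\sigma(t-a^*)\sigma(-t-a^*)\,dt\Big)=O_C(La^*e^{-2a^*})=O_C(1).
\]
By independence over $j$, (\ref{tie}) has probability $O_C(\delta)$. Apply Markov's inequality, and let $\delta\to0$ and then $C\to\infty$.

\medskip
\emph{Step 3: multiplicity below the front.} Suppose that $\beta\le\ell^4$, so that w.h.p. the whole market is regular. We claim that in $\mu_M$, with $o(n)$ exceptions, an agent at depth $t\beta^*$ with $t\le1-\eta$ has level
\begin{equation}\label{profile}
\ell/2+\ell^{1-t+o(1)}.
\end{equation}
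The last $\lfloor N\rfloor$ men have depth at most $1$, and almost all of them are good. By Lemma \ref{scores}(ii), one of the good ones has $\sigma(-a_i-1)\le4\ell/N$, and so has level at least $\ell-O(\log\ell)$.

Let $z_0$ be the position of the lowest ranked good agent with level at most $0.9\ell$, with $z_0=0$ if there is none. By (\ref{decay}), $\beta-z_0=O(\ell^2)=o(\beta^*)$. Good agents below $z_0$ have levels between $0.9\ell$ and $O(\ell)$, so they satisfy (\ref{profile}).

If $z_0>0$, Lemma \ref{lip} shows that the level at $z_0$ is $0.9\ell+O(\log\ell)$ and that $\beta-z_0$ is at least of order $\ell^2/\log\ell$. So only $o(n)$ agents are not interior, and we may assume that $z_0$ is interior. Let $\Delta_k=\Delta(z_0-k\ell)$, so that $\Delta_0\sim0.8\ell$. As long as the points are interior and $\Delta_k\ge1$, Proposition \ref{law}(ii) gives $\Delta_k\le\ell e^{-11k/\ell}$, and hence $\sum_k\Delta_k^2/\ell^3=O(1)$. Using both bounds on $\rho$, it then gives
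\[
\log\Delta_k=\log\ell-(12+o(1))\,k/\ell+O(1).
\]
At depth $t\beta^*$ we have $12k/\ell=(t+o(1))\log\ell$. So $\Delta_k=\ell^{1-t+o(1)}$, which stays above $1$ for $t\le1-\eta$, and Proposition \ref{law}(i) gives (\ref{profile}).

Exchanging the sexes, the corresponding levels in $\mu_W$ are $\ell/2-\ell^{1-t+o(1)}$. Thus all but $o(n)$ of the men at depth at most $(1-\eta)\beta^*$ have different surpluses, and hence different wives, in the two matchings.

\medskip
\emph{Step 4: conclusion.} If $\beta\le\ell^4$, then $\ell\sim\log n$, so $\min\{n,L\beta^*\}\sim n^*$. Steps 2 and 3 cover all but $O(\eta n)+o(n)$ men, and we let $\eta\to0$. If $\beta>\ell^4$, the windows are much longer than $\beta^*$. By Proposition \ref{regular} and Step 2, all but $o(n)$ men then have a unique stable partner. In this case $\log n=\ell+\log\beta=O(\beta^{1/4})$, so $n^*=o(n)$ as well.
\end{proof}

\subsection{Incentives, Sorting and Welfare}

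Under men-proposing deferred acceptance, with truncated lists allowed and everyone else truthful, a woman can gain by misreporting exactly when she has more than one stable partner \cite{GSo,DGS}. The first corollary is therefore immediate.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, w.h.p. and with $o(n)$ exceptions, the women who can profitably misreport are the $n^*$ lowest ranked ones.
\end{corollary}

The second describes sorting once the core has collapsed. Individual rankings displace a typical item by order $L$, but the gap between spouses is larger by a logarithmic factor.

\begin{corollary}\label{gap}
Under the assumptions of Theorem \ref{main}, suppose that $n^*=o(n)$. Then, uniformly over stable matchings $\mu$, the empirical law of $(i-\mu(i))/(L\log L)$ converges weakly, in probability, to the uniform law on $[-\frac12,\frac12]$.
\end{corollary}

\begin{proof}
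Here $\ell=\log L$ and the windows are much longer than $\beta^*$. For $\mu_M$, the claim follows from Proposition \ref{regular}, (\ref{decay}) and Proposition \ref{law}(iii). Every other stable matching differs from $\mu_M$ in $o(n)$ couples.
\end{proof}

The third measures what proposing is worth on the critical scale.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, suppose that $n(1-\phi)\asymp(\log n)^2\log\log n$, and put
\[
t_i=\frac{12(1-\phi)(n-i)}{(\log n)^2\log\log n}.
\]
W.h.p., for all but $o(n)$ men $i$,
\[
r_i(\mu_W(i))-r_i(\mu_M(i))=\begin{cases}\dfrac{(\log n)^{1-t_i+o(1)}}{1-\phi}&\text{if }t_i<1,\\[2mm]0&\text{if }t_i\ge1.\end{cases}
\]
\end{corollary}

\begin{proof}
The second case is Theorem \ref{main}. For the first, Hoeffding's inequality and a union bound show that w.h.p., for all $i$ and all $x\in[0,\beta]$,
\[
\#\{j:X_{ij}\le x\}=\sum_j\sigma(x-u_j)+O(\sqrt n\,\ell)=Lx+O(L).
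\]
By Lemma \ref{scores}(i), interior men therefore have $r_i(\mu(i))=i-La_i+O(L)$. Apply (\ref{profile}) and its counterpart for $\mu_W$, and let $\eta\to0$.
\end{proof}

Finally, we return to fixed coefficients, the setting of \cite{W}.

\begin{corollary}
For every $\varepsilon>0$ there is $\phi_0<1$ with the following property. For each fixed $\phi\in(\phi_0,1)$ and all large $n$, the expected share of agents with more than one stable partner in the balanced $F_{\phi,n}$ market is at most $\varepsilon$.
\end{corollary}

\begin{proof}
Otherwise there are $\phi_k\to1$ and arbitrarily large $n_k$ for which the expected share exceeds $\varepsilon$. Choosing $n_k$ so large that $n_k^*/n_k\to0$ contradicts Theorem \ref{main}.
\end{proof}

For fixed $\phi\in(0,1)$ the share does not vanish. Indeed, if only $m$ men have several stable partners, then there are at most $C^m$ stable matchings for an absolute constant $C$ \cite{KOW}, whereas the number grows exponentially in $n$ \cite{HLM}. So the share of agents with several stable partners is not monotone in the strength of correlation. It is close to one for nearly uniform preferences, tends to zero once $1-\phi$ is far above $(\log n)^2\log\log n/n$ but still vanishing, and is positive again for fixed $\phi$.

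\end{document}
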